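\documentclass[envcountsame]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{xspace}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ptdl}{\textsl{TLD-Lite}\xspace}
\newcommand{\DL}{\textsl{DL-Lite}\xspace}
\newcommand{\dd}{\blacklozenge_p}
\newcommand{\nxt}{{\raisebox{0.25ex}{\scriptsize$\bigcirc$}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TO}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Seed}{\mathcal{S}}
\newcommand{\before}{\mathsf{before}}
\newcommand{\apart}{\mathsf{apart}}

\begin{document}

\title{Three Axioms Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Undecidability of DL-Lite with Geometric Distributions over Data}
\institute{}
\maketitle

\begin{abstract}
The logic \ptdl of Kovtunova and Pe\~naloza extends temporal \DL with ABox
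assertions that prescribe the distribution of the waiting time for a fact. We
show that, for every fixed geometric distribution, satisfiability with an
unbounded number of such assertions is undecidable under one fixed ontology.
This ontology consists of three core axioms without temporal operators or rigid
roles, and all waiting times start at time $0$ or $1$. For core ontologies of
this kind and rational parameters, both numbers are optimal: the problem is
decidable with two axioms, and it is in NP with a single start time.
\end{abstract}

\section{Introduction}

The description logics (DLs) of the \DL family were designed to make reasoning
over large data sets cheap: once a core ontology is fixed, consistency of the
data can be checked by a first-order query~\cite{CGLLR07,ACKZ09}. Many temporal
extensions of these logics are still decidable~\cite{AKRZ14}. They can state
that a fact will eventually hold, but not how long one is likely to wait for it.

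Consider, for example, a radio network in which $R(a,b)$ means that $a$ is
transmitting to $b$, and $A(a)$ that $a$ is active. Senders and receivers are
active, and no device sends and receives at once:
\begin{equation}\label{eq:O}
\TO_0=\{\ \exists R\sqsubseteq A,\quad \exists R^-\sqsubseteq A,\quad
\exists R\sqsubseteq\neg\exists R^-\ \}.
\end{equation}
An engineer may know the distribution of the time until each link is first used
and until each device is first active, and ask whether these statistics are
compatible with $\TO_0$.

Kovtunova and Pe\~naloza~\cite{KP18} introduced the logic \ptdl for questions of
this kind. Like other DLs with subjective probabilities~\cite{GJLS17}, it is
interpreted over distributions of possible worlds. Its assertion
$\nxt^n\dd\theta$ says that the waiting time for the fact $\theta$, counted from
time $n$, is geometric with parameter $p$. The main theorem of~\cite{KP18}
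places satisfiability in \textsc{ExpSpace} when all such assertions share a
parameter $p\ge\frac12$. The proof is written for two assertions and is said to
carry over to any finite number of them. The authors ask whether the bound can
be lowered to \textsc{coNExpTime}, which they had obtained for a single
probabilistic eventuality in the propositional case~\cite{KP18kr}.

We show that no algorithm handles arbitrarily many assertions, even if the
ontology says nothing about time. For every fixed $p\in(0,1)$, satisfiability is
undecidable for the ontology $\TO_0$ and ABoxes that contain only assertions
$\dd\theta$ and $\nxt\dd\theta$ (Theorem~\ref{th:main}). Hence the theorem
of~\cite{KP18} does not hold in the generality in which it is stated. The case
of two assertions is not affected. We also show that our example is minimal
among core ontologies without temporal operators or rigid roles. For those, and
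for rational $p$, undecidability requires two positive inclusions, one negative
inclusion, and two different start times (Theorem~\ref{th:dec}).

A fixed ontology with an undecidable consistency problem was known in
non-probabilistic temporal \DL, but it relies on the next-time operator and
Boolean role inclusions~\cite[Theorem~10]{AKKRWZ21}. It is also known that
finite linear programs can be encoded by the marginals of three-way
tables~\cite{DO06}. In our setting the ontology cannot relate two time points,
and it has no disjunction with which to select the entries of a table. It can
only say that one event happens no later than another, or that two events are
not simultaneous. The main work lies in recovering a successor relation,
disjunction, and an initial condition from these two comparisons, while keeping
\emph{every} auxiliary waiting time exactly geometric.

The problem that we encode in this way is the existence of an infinite run of a
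linear constraint loop over the reals from a given state. Termination of such
loops from all states is decidable over the reals~\cite{KOW26r} and undecidable
over the integers~\cite{KOW26z,ZZG26}, and~\cite{ZZG26} also contains
undecidability results for loops with a prescribed initial set. We use loops
only as a tool and claim no priority for that step. Since we need real solutions
and a computable growth bound, Appendix~\ref{app} gives a direct proof.

\section{Preliminaries}

We fix the notation for distributions and recall the part of \ptdl that we use.

\subsection{Probability Theory}

Throughout, $\nats$ contains $0$, $p\in(0,1)$, $q=1-p$, and $\delta(i)=pq^i$ for
$i\in\nats$. We fix a rational number $\rho$ with $0<\rho\le\min(p,q)$. Our
reduction depends on $p$ only through $\rho$.

All random variables are discrete, and relations between them are meant almost
surely. We enlarge probability spaces freely, so that an event has parts of any
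smaller probability. Two joint distributions that agree on their shared
variables can be \emph{glued}: one makes the two groups of remaining variables
conditionally independent given the shared ones.

\begin{lemma}\label{lem:same}
Let $X$ and $Y$ be $\nats$-valued random variables with the same distribution.
\begin{enumerate}
\item If $X\le Y$, then $X=Y$.
\item If $|X-Y|\le1$, then $\Pr(Y=t,X=t+1)=\Pr(Y=t+1,X=t)$ for all $t\in\ints$.
\end{enumerate}
\end{lemma}
\begin{proof}
From $\Pr(X\le t)=\Pr(Y\le t)$ we get $\Pr(Y\le t<X)=\Pr(X\le t<Y)$ for all $t$.
Both claims follow. \qed
\end{proof}

\subsection{Static Core Ontologies}

A \emph{role} is a role name or its inverse, and a \emph{basic concept} is a
concept name or an expression $\exists R$ for a role $R$. A \emph{static core
ontology} $\TO$ is a finite set of \emph{positive inclusions}
$B_1\sqsubseteq B_2$ and $R_1\sqsubseteq R_2$, and \emph{negative inclusions}
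$B_1\sqsubseteq\neg B_2$, where the $B_i$ are basic concepts and the $R_i$ are
roles. No name is rigid. A \emph{temporal interpretation} is a sequence of
ordinary DL interpretations, indexed by $\nats$, that share their domain and the
meaning of the individual names. It satisfies $\TO$ if each of its members does.
As in~\cite{KP18}, there is no unique name assumption.

An \emph{atom} has the form $A(a)$ or $R(a,b)$, where $R^-(a,b)$ is identified
with $R(b,a)$. An atom $\theta$ \emph{implies} $\theta'$ if
$\TO\cup\{\theta\}\models\theta'$. Two atoms $\theta,\theta'$, possibly equal,
\emph{conflict} if $\TO\cup\{\theta,\theta'\}$ is unsatisfiable. We use the
following standard consequences of the canonical model
construction~\cite{CGLLR07,ACKZ09}.
\begin{itemize}
\item Implication and conflict are decidable in polynomial time.
\item A finite set of atoms and negated atoms is unsatisfiable with $\TO$ iff
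two of its atoms conflict, or one of its atoms implies an atom that occurs
negated. Otherwise it has a countably infinite model in which distinct names
denote distinct elements.
\item If $\theta$ is satisfiable with $\TO$, then the atoms that it implies
follow from $\theta$ and the positive inclusions alone.
\end{itemize}

\subsection{Waiting Times in the Data}

An ABox $\A$ is a finite set of \emph{ordinary assertions} $\nxt^n\theta$ and
$\nxt^n\neg\theta$, and \emph{distribution assertions} $\nxt^n\dd\theta$, where
$\theta$ is an atom and $n\in\nats$. We list the distribution assertions as
$\nxt^{n_u}\dd\theta_u$ for $u=1,\dots,d$, assume $d\ge1$, and call $n_u$ the
\emph{start time} of $u$. In a temporal interpretation, let $\tau_u$ be the
first time $t\ge n_u$ at which $\theta_u$ holds. A \emph{model} of the knowledge
base (KB) $\K=(\TO,\A)$ is a probability distribution over temporal
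interpretations that satisfy $\TO$ and the ordinary assertions, such that
\begin{equation}\label{eq:marg}
\Pr(\tau_u=n_u+i)=\delta(i)\qquad\text{for all $u$ and all $i\in\nats$.}
\end{equation}

Call $\tau\in\nats^d$ \emph{feasible} if it arises from some temporal
interpretation that satisfies $\TO$ and the ordinary assertions. Then $\K$ is
satisfiable iff some distribution on feasible tuples satisfies~\eqref{eq:marg}:
a model induces such a distribution, and conversely it suffices to choose one
interpretation for each tuple. This is the matrix characterisation
of~\cite[Sect.~3.1]{KP18}. For static core ontologies, feasibility takes a
simple form.

\begin{lemma}\label{lem:binary}
Let $\TO$ be a static core ontology, and let $N$ exceed every time stamp in
$\A$. One can compute sets $U_u\subseteq[n_u,\infty)$, each containing all or
none of the integers $\ge N$, such that $\tau$ is feasible iff, for all $u,v$,
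\begin{enumerate}
\item[(a)] $\tau_u\in U_u$;
\item[(b)] if $\theta_u$ implies $\theta_v$, then $\tau_u<n_v$ or
$\tau_v\le\tau_u$;
\item[(c)] if $\theta_u$ and $\theta_v$ conflict, then $\tau_u\ne\tau_v$.
\end{enumerate}
If $\A$ has no ordinary assertions, then $U_u=[n_u,\infty)$.
\end{lemma}
\begin{proof}
Let $\tau_u\ge n_u$ for all $u$. Let $\Gamma_t$ consist of the ordinary literals
with time stamp $t$, the atoms $\theta_u$ with $\tau_u=t$, and the literals
$\neg\theta_u$ with $n_u\le t<\tau_u$. The tuple is feasible iff every
$\Gamma_t$ is satisfiable with $\TO$, because their models can be chosen with a
common domain and a common meaning of the names. Unsatisfiability of $\Gamma_t$
is witnessed by a pair of literals. If both are ordinary, no tuple is feasible,
and we let all $U_u$ be empty. If exactly one is ordinary, then $t<N$, and the
pair excludes either $\tau_u=t$ or $\tau_u>t$ for some $u$. These exclusions
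define $U_u$. The remaining pairs give (b) and (c). \qed
\end{proof}

\section{Undecidability of Satisfiability}

We first show that ABoxes over $\TO_0$ can impose a few binary constraints on
geometric random variables. We then use these constraints to make the
probabilities of small deviations between the variables obey a given system of
linear recurrences. Finally, we force one initial deviation.

\subsection{Constraint Networks}

A \emph{network} is a finite set of variables with constraints of the forms
\[
X\le Y+1,\qquad X\ne Y+1,\qquad X\rhd Y,\qquad X\le Y+2,
\]
where $X\rhd Y$ means ``if $X\ge1$ then $Y=X-1$''. The conditions $|X-Y|\le1$,
$|X-Y|\ne1$ and $X-Y\in\{0,\pm2\}$ are conjunctions of such constraints. A
\emph{realisation} is a joint distribution that satisfies all constraints and in
which each variable has distribution $\delta$. It is \emph{calm} if
$\Pr(X=Y=t)\ge\delta(t)/2$ for every constraint $X\le Y+2$ and every $t$.

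\begin{lemma}\label{lem:abox}
From a network $\Net$ one can compute an ABox $\A$, consisting of distribution
assertions over $A$ and $R$ with start times $0$ and $1$, such that
\begin{enumerate}
\item if $(\TO_0,\A)$ is satisfiable, then $\Net$ has a realisation;
\item if $\Net$ has a calm realisation, then $(\TO_0,\A)$ is satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
First replace each constraint $X\le Y+2$ by $X\le M+1$ and $M\le Y+1$ for a
fresh variable $M$. A realisation of the new network restricts to one of $\Net$.
Conversely, a calm realisation of $\Net$ extends as follows. For each $t\ge1$,
the event $\{X=t+1,Y=t-1\}$ has probability at most
$\delta(t+1)/2\le\Pr(X=Y=t)$. Set $M=t$ on this event, and $M=t+1$ on a part of
$\{X=Y=t\}$ of the same probability. Set $M=X$ everywhere else. Then $M$ has
distribution $\delta$ and satisfies both constraints.

It remains to find an ABox that is satisfiable iff the new network has a
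realisation. For each variable $X$ take individuals $x_0,x_1$, called
\emph{ports}, with the assertions $\dd A(x_0)$ and $\nxt\dd A(x_1)$. For a port
$a$, write $n_a$ and $\tau_a$ for the start time and the observation time of its
assertion. For distinct ports $a,b$ we define two sets of assertions, where $c$
and $e$ are fresh in each use:
\begin{align*}
\before(a,b)&=\{\nxt^{n_a}\dd A(e),\ \nxt^{n_a}\dd R(a,e),\
  \nxt^{n_b}\dd R(b,e)\},\\
\apart(a,b)&=\{\nxt^{n_a}\dd A(e),\ \nxt^{n_a}\dd R(a,e),\
  \nxt^{n_a}\dd R(c,e),\ \nxt^{n_b}\dd R(b,c)\}.
\end{align*}
In an ABox built from these sets, the only nontrivial implications lead from an
atom $R(g,h)$ to $A(g)$ and $A(h)$. A conflict requires an individual with both
an incoming and an outgoing edge. So the only conflicts are those between
$R(b,c)$ and $R(c,e)$ within one copy of $\apart$.

By Lemmas~\ref{lem:binary}(b) and~\ref{lem:same}(1), two assertions with the
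same start time are observed simultaneously in every model if the atom of one
implies that of the other. Hence, in both sets, the last assertion is observed
at time $\tau_b$ and all others at time $\tau_a$. Conversely, assigning these
times to the assertions gives them the correct distributions. Under this
assignment, the conditions of Lemma~\ref{lem:binary} reduce exactly to
\[
\before(a,b)\colon\ \ \tau_b<n_a\text{ or }\tau_a\le\tau_b,
\qquad\qquad \apart(a,b)\colon\ \ \tau_a\ne\tau_b .
\]

For each variable $X$ add $\before(x_0,x_1)$ and $\apart(x_0,x_1)$. Together
they say that $\tau_{x_0}+1\le\tau_{x_1}$. The two sides have the same
distribution, so $\tau_{x_1}=\tau_{x_0}+1$ by Lemma~\ref{lem:same}(1). Identify
$X$ with $\tau_{x_0}$. Now $\before(x_0,y_1)$ expresses $X\le Y+1$, and
$\apart(x_0,y_1)$ expresses $X\ne Y+1$. The set $\before(y_1,x_0)$ says that
$X=0$ or $Y+1\le X$, so together with $\before(x_0,y_1)$ it expresses
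$X\rhd Y$. \qed
\end{proof}

\subsection{Clauses and Balanced Measures}

Fix a reference variable $T$, and call $\hat X=X-T$ the \emph{offset} of $X$.
The next lemma expresses implications between offsets in $\{-1,0,1\}$. A
\emph{clause} is a condition in the left column of the following table, where
$e\in\{-1,1\}$. Its \emph{gadget} has a fresh variable $F$ and consists of the
constraint $F-\mathit{parent}\in\{0,\pm2\}$ and the constraints in the right
column.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}l}
\toprule
clause & parent & further constraints\\
\midrule
$\hat X=e\Rightarrow\hat Y\ne-e$ & $T$ & $e(X-Y)\le1$\\
$\hat X=e\Rightarrow\hat Y\ne e$ & $T$ & $|F-X|\ne1$,\ \ $e(Y-F)\le2$\\
$\hat X=1\Rightarrow T\ge2$ & $T$ & $|F-X|\ne1$\\
$\hat X=e\Rightarrow(\hat Y,\hat Z)\ne(0,0)$ & $X$ &
  $e(F-T)\le2$,\ \ $F\ne Y+1$,\ \ $Z\ne F+1$\\
\bottomrule
\end{tabular}
\end{center}
We allow $Y=Z$ in the last row. Thus $\hat X=e\Rightarrow\hat Y\ne c$ is a
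clause for every $c\in\{-1,0,1\}$.

\begin{lemma}\label{lem:clause}
Assign natural numbers to $T$ and to the variables of a clause, with all offsets
in $\{-1,0,1\}$.
\begin{enumerate}
\item If some $F\in\nats$ satisfies the gadget, then the clause holds.
\item If the clause holds and all assigned numbers are at least $2$, then some
$F\in\nats$ satisfies the gadget.
\item If all offsets are $0$, then every $F$ with $\hat F\in\{0,\pm2\}$
satisfies the gadget.
\end{enumerate}
\end{lemma}
\begin{proof}
Item~3 can be read off the table. In item~2, the value $F$ is automatically
nonnegative, since it is within $2$ of its parent.

The first row is immediate. In the second and third rows, $\hat X=\pm1$ forces
$\hat F=-2\hat X$. If $\hat X=e$, the last constraint of the second row then
becomes $e\hat Y\le0$. If $\hat X=1$, the third row gives $T=F+2\ge2$. For
item~2, take $\hat F=-2\hat X$ in both rows, and note that $e(Y-F)\le1$ when
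$\hat X\ne e$.

In the last row the candidates for $\hat F$ are $\hat X-2$, $\hat X$ and
$\hat X+2$. If $\hat X\ne e$, all three satisfy $e\hat F\le2$, and the two
disequalities exclude at most two of them. If $\hat X=e$, the inequality leaves
the candidates $1$ and $-1$. The first is admissible iff $\hat Y\ne0$, and the
second iff $\hat Z\ne0$. \qed
\end{proof}

A variable $F$ chosen by this lemma need not have the right distribution. To
repair this, we work with measures that are not normalised. A finite measure
$\mu$ on $\nats^V$ is \emph{balanced} if all variables in $V$ have the same
marginal $m$. Its \emph{height} is $\sup_t m(t)/\delta(t)$.

\begin{lemma}\label{lem:extend}
Let $\mu$ be a balanced measure on $\nats^V$ of height at most $h$. Let
$F_1,\dots,F_k$ be new variables. Suppose that each $F_i$ has a parent
$X_i\in V$ and a function $f_i$ from the support of $\mu$ to $\nats$ with
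$|f_i(\sigma)-\sigma(X_i)|\le2$. Define $\mu'$ by adding, for each $\sigma$ in
the support, mass $\mu(\sigma)$ to each of the following $k+1$ tuples:
\begin{itemize}
\item the \emph{main tuple}, which extends $\sigma$ by $F_i=f_i(\sigma)$ for all
$i$;
\item for each $i$, the \emph{correction tuple} in which $F_i$ has the value
$\sigma(X_i)$ and every other variable, old or new, has the value $f_i(\sigma)$.
\end{itemize}
Then $\mu'$ is balanced and has height at most $(1+5k\rho^{-2})h$.
\end{lemma}
\begin{proof}
Let $m$ be the marginal of $\mu$, and $m_i$ the image of $\mu$ under $f_i$. An
old variable has the marginal $m+\sum_jm_j$ under $\mu'$. The variable $F_i$
receives $m_i$ from the main tuples, $m$ from its own correction tuples, and
$\sum_{j\ne i}m_j$ from the other ones, which gives the same total. Finally,
$m_i(t)\le\sum_{|t'-t|\le2}m(t')\le5q^{-2}h\,\delta(t)$. \qed
\end{proof}

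\subsection{Relay Systems}

By Lemma~\ref{lem:same}(2), a variable $X$ with $|X-T|\le1$ has offset $1$ at
time $T=t$ exactly as often as it has offset $-1$ at time $T=t+1$. In this way
$X$ passes a real number from each time point to the next. The following systems
describe what can be computed by such steps.

\begin{definition}
A \emph{relay system} is a matrix $\omega\in\{-1,0,1\}^{s\times r}$ with first
row $(1,-1,0,\dots,0)$. A \emph{solution} consists of functions
$x_1,\dots,x_r\colon\ints\to\reals_{\ge0}$ that vanish on negative arguments and
satisfy
\begin{equation}\label{eq:relay}
\sum_{j\colon\omega_{uj}=1}x_j(t-1)=\sum_{j\colon\omega_{uj}=-1}x_j(t)
\qquad(1\le u\le s,\ t\in\ints).
\end{equation}
It is \emph{seeded} if $x_1(0)>0$ and $x_1(t)=0$ for all $t>0$. It is
\emph{$\kappa$-bounded} if $x_1(0)=1$ and $x_j(t)\le\kappa\rho^t$ for all $j$
and $t$.
\end{definition}

\begin{lemma}\label{lem:relay}
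From a deterministic two-counter machine and $\rho$ one can compute a relay
system $\omega$ and a positive integer $\kappa$ with the following property. If
the machine halts when started with empty counters, then $\omega$ has no seeded
solution. Otherwise it has a seeded $\kappa$-bounded solution.
\end{lemma}

The proof is in Appendix~\ref{app}. We now translate relay systems into
networks. Let $T$ and $S$ have distribution $\delta$. The pair $(T,S)$ is a
\emph{seed} if the event $S=T+1$ has positive probability and implies $T\le2$.
It is an \emph{$\varepsilon$-swap} if it takes each of the values $(2,3)$ and
$(3,2)$ with probability $\varepsilon$, and $T=S$ otherwise. All
$\varepsilon$-swaps have the same joint distribution.

\begin{lemma}\label{lem:network}
From a relay system $\omega$ and a positive integer $\kappa$ one can compute a
network $\Net_\omega$, with distinguished variables $T$ and $S$, and a rational
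$H>0$ such that
\begin{enumerate}
\item if $\Net_\omega$ has a realisation in which $(T,S)$ is a seed, then
$\omega$ has a seeded solution;
\item if $\omega$ has a seeded $\kappa$-bounded solution and
$0<\varepsilon\le1/(2H)$, then $\Net_\omega$ has a calm realisation in which
$(T,S)$ is an $\varepsilon$-swap.
\end{enumerate}
\end{lemma}
\begin{proof}
Take variables $T,X_1,\dots,X_s$, where $S=X_1$, and \emph{selectors}
$Z_1,\dots,Z_r$ and $C_1,\dots,C_r$. Let $C_{r+1}$ denote $Z_r$. Constrain each
variable to differ from $T$ by at most $1$. Consider the following rules, for
$1\le u\le s$ and $1\le j\le r$:
\begin{equation}\label{eq:rules}
\begin{aligned}
\hat X_u\ne0&\ \Rightarrow\ \hat C_1=1,\\
\hat C_j=1&\ \Rightarrow\ (\hat Z_j,\hat C_{j+1})\in\{(0,1),(1,0),(1,1)\},\\
\hat Z_j=1&\ \Rightarrow\ \hat X_u=\omega_{uj},\\
\hat X_u=1&\ \Rightarrow\ T\ge2.
\end{aligned}
\end{equation}
Each rule is a conjunction of clauses. Let $k$ be the total number of these
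clauses. We obtain $\Net_\omega$ by adding their gadgets, and we put
\[
H=r\kappa\rho^{-3}(1+10r\rho^{-2})(1+5k\rho^{-2}).
\]

\emph{Item 1.} By Lemma~\ref{lem:clause}(1), a realisation
satisfies~\eqref{eq:rules}. By the first three rules, the vector
$(\hat X_1,\dots,\hat X_s)$ is zero or a column of $\omega$. If column $j$ is
nonzero and differs from all earlier columns, let $x_j(t)$ be the probability
that $T=t+2$ and this vector equals column $j$. Otherwise let $x_j=0$.

The two sides of~\eqref{eq:relay} are now $\Pr(T=t+1,\hat X_u=1)$ and
$\Pr(T=t+2,\hat X_u=-1)$, which agree by Lemma~\ref{lem:same}(2). By the last
rule, $\hat X_u=1$ requires $T\ge2$, and therefore $\hat X_u=-1$ requires
$T\ge3$. So all $x_j$ vanish on negative arguments. Only the first column begins
with $1$, whence $x_1(t)=\Pr(T=t+2,S=T+1)$. As $(T,S)$ is a seed, the solution
is seeded.

\emph{Item 2.} Define a measure $\mu_0$ by adding, for all $j$ and $t\ge0$, mass
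$x_j(t)$ to the tuple with $T=t+2$ and $X_u=T+\omega_{uj}$. By~\eqref{eq:relay},
the events $\{T=t,X_u=t+1\}$ and $\{T=t+1,X_u=t\}$ have equal mass for every
$t$. Hence $\mu_0$ is balanced. Its height is at most $r\kappa\rho^{-3}$,
because $\delta(t+2)\ge\rho^{t+3}$. Equation~\eqref{eq:relay} at $t=0$ shows
that the offset $-1$ does not occur at $T=2$, so all values in the support are
at least $2$. The pair $(T,S)$ has mass $1$ on each of $(2,3)$ and $(3,2)$, and
no other mass off the diagonal.

Apply Lemma~\ref{lem:extend} to the $2r$ selectors, each with parent $T$. For a
tuple in the support of $\mu_0$, choose $j$ such that its offset vector is
column $j$. Give $Z_j,C_1,\dots,C_j$ the offset $1$, and the other selectors the
offset $0$. The main tuples then satisfy~\eqref{eq:rules}. In a correction tuple
all offsets are $0$, except that one selector may have offset $-1$. No premise
in~\eqref{eq:rules} holds for such a tuple. Thus the resulting measure $\mu_1$
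is supported on tuples that satisfy~\eqref{eq:rules}, have offsets in
$\{-1,0,1\}$, and have all values at least $2$.

Apply Lemma~\ref{lem:extend} again, now to the $k$ gadget variables, with the
parents from the table and the values given by Lemma~\ref{lem:clause}(2). The
main tuples satisfy all constraints of $\Net_\omega$. So do the correction
tuples, by Lemma~\ref{lem:clause}(3). We obtain a balanced measure $\mu_2$ of
height at most $H$. Let $m$ be its marginal. In both rounds every correction
tuple has $T=S$, so the off-diagonal mass of $(T,S)$ has not changed.

Finally, take $\varepsilon\mu_2$ and add, for each $t$, the mass
$\delta(t)-\varepsilon m(t)\ge\delta(t)/2$ to the constant tuple $(t,\dots,t)$.
Constant tuples satisfy $\Net_\omega$, since it does not use $\rhd$. The result
is a calm realisation in which $(T,S)$ is an $\varepsilon$-swap. \qed
\end{proof}

\subsection{Seeds from Bernoulli Processes}

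The network $\Net_\omega$ can always be realised by making all variables equal.
We must therefore force a seed, and it has to be small enough for
Lemma~\ref{lem:network}(2). This is the purpose of the constraint $\rhd$.

\begin{example}\label{ex:chain}
Toss a coin with success probability $p$ at times $0,1,2,\dots$, and let $Y_i$
be the waiting time for a success, counted from time $i$. This realises the
network $Y_0\rhd Y_1\rhd\dots\rhd Y_b$. In \emph{every} realisation of this
network,
\[
\Pr(Y_0=0,Y_1=b)=\Pr(Y_1=b)-\Pr(Y_0=b+1)=p^2q^b ,
\]
and $Y_b=1$ on this event. So $Y_b=Y_0+1$ has probability at least $p^2q^b$.
\end{example}

The next proof shows that this exponentially small bound is attained, and turns
the unavoidable event into a seed.

\begin{lemma}\label{lem:seed}
For $b\ge2$, let $\Seed_b$ be the network with the constraints
\begin{gather*}
Y_0\rhd Y_1\rhd\dots\rhd Y_b,\qquad Y_b\ne W+1,\qquad |W-Y_0|\le1,\qquad
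W\le Y_1+1,\\
T-Y_0\in\{0,\pm2\},\qquad S-W\in\{0,\pm2\},\qquad |S-T|\le1 .
\end{gather*}
\begin{enumerate}
\item In every realisation of $\Seed_b$, the pair $(T,S)$ is a seed.
\item If $\varepsilon=p^2q^b$ is at most $\delta(3)/2$, then $\Seed_b$ has a
calm realisation in which $(T,S)$ is an $\varepsilon$-swap.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Item 1.} If $Y_0\ge1$, then $W\le Y_1+1=Y_0$. By Lemma~\ref{lem:same}(2),
$W\ne Y_0$ therefore implies $\{W,Y_0\}=\{0,1\}$. On the event from
Example~\ref{ex:chain} we have $Y_0=0$ and $Y_b=1$, and hence $W\ne Y_0$. Since
$S-T$ and $W-Y_0$ lie in $\{-1,0,1\}$ and have the same parity, $S\ne T$ holds
exactly when $W\ne Y_0$. So the event $S\ne T$ has positive probability and
implies $S,T\le3$. By Lemma~\ref{lem:same}(2), $(T,S)$ is a seed.

\emph{Item 2.} We modify the realisation of Example~\ref{ex:chain}. Let $\beta$
be the sequence of tosses at times $0,\dots,b-1$, and let $L$ be the time of the
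last success in $\beta$, with $L=-1$ if there is none. For $i\le L$, the value
$Y_i$ is determined by $\beta$. For $i>L$ we have $Y_i=Y_b+b-i$. We take these
as definitions of $Y_0,\dots,Y_{b-1}$ in terms of $\beta$ and $Y_b$. The
constraints $Y_i\rhd Y_{i+1}$ then always hold, and the distribution of each
$Y_i$ depends only on the distributions of $\beta$ and of the pair $(L,Y_b)$.
Conditionally on $L=l$, we may therefore choose any coupling of $Y_0$ and $Y_b$
when $l\ge0$, and afterwards draw $\beta$ from its distribution given $L$ and
$Y_0$.

Let $l\ge1$ and let $G$ have distribution $\delta$. Given $L=l$, the variable
$Y_0$ is distributed as $\min(G,l)$ and $Y_b$ as $G$. Start from the coupling
$(\min(G,l),G)$. Remove mass $\delta(l+1)$ from each of the points $(0,0)$ and
$(l,l+1)$, and add it to each of $(0,l+1)$ and $(l,0)$. This preserves the
marginals and ensures $Y_b\ne Y_0+1$. For $l\le0$ we change nothing. Note that
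$Y_0=Y_b+b$ if $L=-1$, and $Y_0=0$ if $L=0$.

Now $Y_b=Y_0+1$ holds exactly on the event $E_0=\{L=0,Y_b=1\}$, which has
probability $pq^{b-1}\delta(1)=\varepsilon$. The event
$E_1=\{L=1,Y_0=1,Y_b=0\}$ has probability $pq^{b-2}\delta(2)=\varepsilon$ as
well. Put $W=1$ on $E_0$, $W=0$ on $E_1$, and $W=Y_0$ elsewhere. Then $W$ has
distribution $\delta$, and the first line of constraints holds.

Choose events $E_2\subseteq\{Y_0=2\}$ and $E_3\subseteq\{Y_0=3\}$ of probability
$\varepsilon$ each, and put
\[
(T,S)=\begin{cases}
(Y_0+2,\,W+2)&\text{on }E_0\cup E_1,\\
(Y_0-2,\,W-2)&\text{on }E_2\cup E_3,\\
(Y_0,\,W)&\text{elsewhere.}
\end{cases}
\]
In each coordinate this exchanges mass $\varepsilon$ between $0$ and $2$, and
between $1$ and $3$. Hence $T$ and $S$ have distribution $\delta$. They form an
$\varepsilon$-swap and satisfy the second line of constraints. The realisation
is calm because $\varepsilon\le\delta(t)/2$ for $t\le3$. \qed
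\end{proof}

\begin{theorem}\label{th:main}
Fix any real $p\in(0,1)$. Satisfiability of $(\TO_0,\A)$ is $\Pi^0_1$-hard, and
hence undecidable, for ABoxes $\A$ consisting of arbitrarily many assertions of
the forms
\[
\dd A(a),\qquad \nxt\dd A(a),\qquad \dd R(a,b),\qquad \nxt\dd R(a,b).
\]
\end{theorem}
\begin{proof}
Given a two-counter machine, compute $\omega$ and $\kappa$ by
Lemma~\ref{lem:relay}, and $\Net_\omega$ and $H$ by Lemma~\ref{lem:network}.
Compute $b\ge2$ with $(1-\rho)^b\le\min\bigl(1/(2H),\rho^4/2\bigr)$. Since
$q\le1-\rho$, the number $\varepsilon=p^2q^b$ is at most $1/(2H)$ and at most
$\delta(3)/2$. Let $\Net$ be the union of $\Net_\omega$ and $\Seed_b$, sharing
only the variables $T$ and $S$, and let $\A$ be its ABox from
Lemma~\ref{lem:abox}.

If $(\TO_0,\A)$ is satisfiable, then $\Net$ has a realisation. By
Lemmas~\ref{lem:seed}(1) and~\ref{lem:network}(1), $\omega$ has a seeded
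solution, so the machine does not halt. Conversely, suppose that it does not
halt. By Lemmas~\ref{lem:relay}, \ref{lem:network}(2) and~\ref{lem:seed}(2),
both networks have calm realisations in which $(T,S)$ is an $\varepsilon$-swap.
Gluing them gives a calm realisation of $\Net$, so $(\TO_0,\A)$ is satisfiable.
\qed
\end{proof}

\begin{remark}
The role $R$ serves only to keep the ontology fixed. One can replace each atom
of $\A$ by a concept name of its own, and record implications and conflicts by
inclusions $A_u\sqsubseteq A_v$ and $A_u\sqsubseteq\neg A_v$. By
Lemma~\ref{lem:binary}, the feasible tuples do not change. So, if the static
core ontology is part of the input, satisfiability is undecidable with one
individual and no roles.
\end{remark}

\section{Deciding the Smaller Cases}

In this section $p$ is rational, $\TO$ is a static core ontology, and $\A$ may
contain ordinary assertions. Let $N$ be as in Lemma~\ref{lem:binary}. For
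$K\ge N$, a \emph{$K$-table} is a distribution on $\{0,\dots,K\}^d$ whose $u$-th
marginal is that of $\min(n_u+G,K)$, where $G$ has distribution $\delta$. It is
\emph{weak} if all tuples of positive mass with entries below $K$ are feasible,
and \emph{strong} if all tuples of positive mass are feasible. For a given $K$,
the existence of either kind of table is decidable by linear programming.

\begin{lemma}\label{lem:tables}
A KB is satisfiable iff it has a weak $K$-table for every $K\ge N$. It is
satisfiable if it has a strong $K$-table for some $K\ge N$.
\end{lemma}
\begin{proof}
Truncating the times $\tau_u$ of a model at $K$ gives a weak $K$-table.
Conversely, take a weak $K$-table for each $K$. Their marginals are
stochastically dominated by fixed distributions, so the sequence is tight and a
subsequence converges in total variation. The limit satisfies~\eqref{eq:marg}
and gives no mass to any infeasible tuple.

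Given a strong $K$-table, replace all entries equal to $K$ by $K+G$, for one
independent variable $G$ with distribution $\delta$. This preserves conditions
(a)--(c) of Lemma~\ref{lem:binary}. It yields~\eqref{eq:marg} because $\delta$
is memoryless. \qed
\end{proof}

In particular, the problem in Theorem~\ref{th:main} is $\Pi^0_1$-complete for
rational $p$.

Join two distribution assertions by an undirected edge if the atom of one
implies that of the other. We call a KB \emph{separated} if no connected
component of this graph contains conflicting atoms. The ABoxes of
Lemma~\ref{lem:abox} are not separated, as the pair $\before(x_0,x_1)$,
$\apart(x_0,x_1)$ shows. This cannot be avoided.

\begin{lemma}\label{lem:separated}
Every satisfiable separated KB has a strong $K$-table for some $K$. Hence
satisfiability of separated KBs is decidable.
\end{lemma}
\begin{proof}
Let $\mu$ be a distribution on feasible tuples that satisfies~\eqref{eq:marg},
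and let $\Sigma$ be its support. Call $\sigma$ a \emph{partner} of $\tau$ if,
for every $u$, $\tau_u\in\{\sigma_1,\dots,\sigma_d\}$ implies $\tau_u=\sigma_u$.

A standard sunflower argument shows that some finite $\Sigma_0\subseteq\Sigma$
contains a partner of every $\tau\in\Sigma$. Otherwise there is an infinite
sequence in $\Sigma$ in which no term is a partner of a later one. Pass to a
subsequence in which each coordinate is constant or tends to infinity. Its first
term is a partner of all sufficiently late terms, a contradiction.

Let $\sigma\in\Sigma_0$ be a partner of $\tau\in\Sigma$, and let $C$ be a
component. The \emph{hybrid} tuple that agrees with $\tau$ on $C$ and with
$\sigma$ elsewhere is feasible. Indeed, conditions (a) and (b) concern single
components. For (c), suppose that $u\in C$ and $v\notin C$ conflict and that
$\tau_u=\sigma_v$. Then $\sigma_u=\tau_u=\sigma_v$, contrary to the feasibility
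of $\sigma$.

Let $c$ be the number of components. Choose $K\ge N$ above all entries of tuples
in $\Sigma_0$, and so large that
\[
c\cdot\mu\{\tau\mid\max\nolimits_u\tau_u\ge K\}\le
\min\nolimits_{\sigma\in\Sigma_0}\mu(\sigma).
\]
For each $\tau\in\Sigma$ with an entry $\ge K$, choose a partner
$\sigma\in\Sigma_0$. Remove mass $\mu(\tau)$ from $\tau$ and $(c-1)\mu(\tau)$
from $\sigma$, and add mass $\mu(\tau)$ to each of their $c$ hybrids. All masses
stay nonnegative, and the marginals do not change. Afterwards, in every tuple of
positive mass, the entries $\ge K$ lie in a single component, so no two of them
conflict. Truncation at $K$ therefore preserves (a)--(c) and gives a strong
$K$-table.

By Lemma~\ref{lem:tables}, we can decide satisfiability by increasing $K$ until
either a strong $K$-table exists or no weak one does. \qed
\end{proof}

\begin{theorem}\label{th:dec}
For rational $p$ and static core ontologies, satisfiability is
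\begin{enumerate}
\item in NP if all distribution assertions have the same start time;
\item decidable if the ontology has no negative inclusion or at most one
positive inclusion, and in particular if it has at most two axioms.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Item 1.} Let $n$ be the start time. Since $\delta$ has full support, we
may reject unless $U_u=[n,\infty)$ for all $u$. Call $J\subseteq\{1,\dots,d\}$
\emph{admissible} if it is closed under implication and contains no conflict. We
claim that the KB is satisfiable iff some random admissible set contains each
$u$ with probability $p$. Given a model, take $J=\{u\mid\tau_u=n\}$. Conversely,
take independent copies $J_n,J_{n+1},\dots$ of the random set, and let $\tau_u$
be the first $t$ with $u\in J_t$. This satisfies~\eqref{eq:marg} and (a)--(c).
As in probabilistic satisfiability~\cite{GKP88}, Carath\'eodory's theorem shows
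that $d+1$ admissible sets suffice. We guess them and find their weights by
linear programming.

\emph{Item 2.} We may reject if some $\theta_u$ is unsatisfiable with $\TO$. We
show that otherwise the KB is separated, so that Lemma~\ref{lem:separated}
applies. Without negative inclusions there are no conflicts. If there is no
positive inclusion, or the only one has the form $B\sqsubseteq\exists R$, then
each $\theta_u$ implies only itself. If it is an inclusion between two concept
names or two roles, then a component has at most two distinct atoms, one
implying the other, and these do not conflict.

There remains an inclusion $\exists R\sqsubseteq A$. A component with more than
one atom then consists of $A(a)$ and atoms $R(a,b)$, for a single individual
$a$. Each $R(a,b)$ implies $A(a)$, so these two do not conflict. Given $R(a,b)$
and $R(a,c)$ with $b\ne c$, we may assume $c\ne a$. A model of $\TO$ and
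$R(a,b)$ becomes a model of both atoms when $c$ is reinterpreted as $b$. \qed
\end{proof}

\section{Conclusions}

We have shown that geometric waiting times in the data make consistency
undecidable under a fixed ontology with one domain, one range and one
disjointness axiom. No choice of the common parameter helps, and neither does
removing the temporal operators from the ontology. Among static core ontologies
with rational parameters, three axioms and two start times are exactly what
undecidability requires.

Our reduction uses an unbounded number of distribution assertions. It would be
interesting to know how many of them can be handled under a static ontology when
the start times are unrestricted. Another question is the complexity of the
separated case, since the proof of Lemma~\ref{lem:separated} gives no bound on
the size of the table.

\begin{thebibliography}{99}

\bibitem{ACKZ09}
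Artale, A., Calvanese, D., Kontchakov, R., Zakharyaschev, M.: The DL-Lite family
and relations. J. Artif. Intell. Res. 36, 1--69 (2009)

\bibitem{AKKRWZ21}
Artale, A., Kontchakov, R., Kovtunova, A., Ryzhikov, V., Wolter, F.,
Zakharyaschev, M.: First-order rewritability and complexity of two-dimensional
temporal ontology-mediated queries. arXiv:2111.06806

\bibitem{AKRZ14}
Artale, A., Kontchakov, R., Ryzhikov, V., Zakharyaschev, M.: A cookbook for
temporal conceptual data modelling with description logics. ACM Trans. Comput.
Log. 15(3) (2014)

\bibitem{BKNPS19}
Balaji, N., Kiefer, S., Novotn\'y, P., P\'erez, G.A., Shirmohammadi, M.: On the
complexity of value iteration. In: Proc. ICALP 2019 (2019)

\bibitem{CGLLR07}
Calvanese, D., De~Giacomo, G., Lembo, D., Lenzerini, M., Rosati, R.: Tractable
reasoning and efficient query answering in description logics: The DL-Lite
family. J. Autom. Reasoning 39(3), 385--429 (2007)

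\bibitem{Con72}
Conway, J.H.: Unpredictable iterations. In: Proc. 1972 Number Theory Conference,
University of Colorado, pp. 49--52 (1972)

\bibitem{DO06}
De~Loera, J.A., Onn, S.: All linear and integer programs are slim 3-way
transportation programs. SIAM J. Optim. 17(3), 806--821 (2006)

\bibitem{GKP88}
Georgakopoulos, G., Kavvadias, D., Papadimitriou, C.H.: Probabilistic
satisfiability. J. Complexity 4(1), 1--11 (1988)

\bibitem{GJLS17}
Guti\'errez-Basulto, V., Jung, J.C., Lutz, C., Schr\"oder, L.: Probabilistic
description logics for subjective uncertainty. J. Artif. Intell. Res. 58, 1--66
(2017)

\bibitem{KOW26r}
Karimov, T., Ouaknine, J., Worrell, J.: Termination is decidable for linear
constraint loops over the reals. arXiv:2612.11770

\bibitem{KOW26z}
Karimov, T., Ouaknine, J., Worrell, J.: Termination is undecidable for linear
constraint loops over the integers. arXiv:2612.41275

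\bibitem{KP18kr}
Kovtunova, A., Pe\~naloza, R.: Cutting diamonds: A temporal logic with
probabilistic distributions. In: Proc. KR 2018, pp. 561--570 (2018)

\bibitem{KP18}
Kovtunova, A., Pe\~naloza, R.: Cutting diamonds: Temporal DLs with probabilistic
distributions over data. arXiv:1810.01516 (2018)

\bibitem{Min67}
Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{ZZG26}
Zhao, Y., Zhao, T., Gan, T.: On the termination of linear constraint loops.
arXiv:2612.20477

\end{thebibliography}

\appendix

\section{Reduction from Counter Machines}\label{app}

Non-halting of deterministic two-counter machines started with empty counters is
$\Pi^0_1$-complete~\cite{Min67}. We use Conway's multiplicative coding of
configurations~\cite{Con72}, and mark the codes of successive configurations on
the time line by the zeros of a quadratic countdown. Clocks based on a square
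also occur in~\cite{KOW26z,ZZG26}, where integer variables select the
instruction to execute. Here all variables are real, and the simulation
propagates only lower bounds, in the spirit of the monotone programs
of~\cite{BKNPS19}. Inequalities between vectors are read entrywise.

\begin{lemma}\label{lem:loop}
From a two-counter machine one can compute integer matrices $P,Q$, an integer
vector $y_0$ and an integer $\Lambda\ge1$ such that the system
\begin{equation}\label{eq:loop}
y(0)=y_0,\qquad Py(n)+Qy(n+1)\ge0\quad(n\in\nats)
\end{equation}
has no real solution if the machine halts, and has a solution with
$\|y(n)\|_\infty\le\Lambda^{n+1}$ otherwise.
\end{lemma}
\begin{proof}
Let the states be $0,\dots,f$, where $0$ is initial and $f\ge1$ is halting. We
regard a halting configuration as its own successor. Let $\pi_0=1$, let
$\pi_1,\dots,\pi_f$ be distinct primes above $5$, and put
$m=6\pi_1\cdots\pi_f$. Every number $\pi_i2^c3^{c'}5^e$ with $e\in\nats$ is a
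\emph{code} of the configuration with state $i$ and counters $c,c'$.

The residue of a code modulo $m$ determines the state and which counters are
zero. We can thus compute a function $\alpha\colon\nats\to\mathbb{Q}$ of period
$m$ such that, whenever $t$ is a code, $\alpha(t)t$ is a code of the next
configuration. By multiplying with powers of $5$, and choosing the value $2$ on
residues without codes, we arrange that $2\le\alpha(t)\le a$ for all $t$ and
some integer $a$. Put $t_0=0$, $t_1=1$, and $t_{k+1}=\alpha(t_k)t_k$ for
$k\ge1$. The machine halts iff $\pi_f$ divides some $t_k$ with $k\ge1$.

Let $\lambda=4a^2$ and $D(t)=\alpha(t)t-t-1$, so that $0\le D(t)\le at$ for
$t\ge1$. Let
\[
v(d)=\begin{pmatrix}-1\\ d\\ -d^2\end{pmatrix},\qquad
M=\begin{pmatrix}1&0&0\\ 1&1&0\\ 1&2&1\end{pmatrix},\qquad
\mathbf{1}=\begin{pmatrix}1\\ 1\\ 1\end{pmatrix}.
\]
Then $Mv(d)=v(d-1)$. For unknown vectors $z(t)\in\reals^3$, $t\ge1$, write
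$g(t)$ for the last entry of $z(t)$. Consider the conditions $z(1)=v(0)$ and
\begin{align}
z(t+1)&\ge\lambda Mz(t),\label{eq:count}\\
z(t+1)&\ge v(D(t))+\lambda g(t)\mathbf{1},\label{eq:reset}\\
g(t)&\le-1\quad\text{if $\pi_f$ divides $t$.}\label{eq:halt}
\end{align}

Every solution has $g(t_k)\ge0$ for all $k\ge1$. This is clear for $k=1$. If it
holds for $k$, then~\eqref{eq:reset} gives $z(t_k+1)\ge v(D)$, where
$D=D(t_k)=t_{k+1}-t_k-1$. As $M$ is nonnegative, $D$ applications
of~\eqref{eq:count} give $z(t_{k+1})\ge\lambda^Dv(0)$, whose last entry is $0$.
By~\eqref{eq:halt}, there is no solution if the machine halts.

For $k\ge0$ and $t_k<t\le t_{k+1}$, define
\begin{equation}\label{eq:honest}
z(t)=\lambda^jv(d),\qquad\text{where } j=t-t_k-1,\quad d=t_{k+1}-t .
\end{equation}
We check that this is a solution if the machine does not halt. Clearly
$z(1)=v(0)$. Put $h=j+d+1=t_{k+1}-t_k$. Then $h\ge t_{k+1}/2\ge t/2$, so
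$D(t)\le2ah$.
\begin{itemize}
\item Let $d\ge1$. Then~\eqref{eq:count} is an equality, and
$g(t)=-\lambda^jd^2\le-1$. Moreover,
\[
z(t+1)-\lambda g(t)\mathbf{1}=\lambda^{j+1}\,(d^2-1,\ d^2+d-1,\ 2d-1)^{\top}.
\]
The first and last entries are nonnegative. The middle one is at least
$\lambda(j+1)d\ge\lambda(j+d)\ge\lambda h/2\ge D(t)$. This
proves~\eqref{eq:reset}.
\item Let $d=0$. Then $t=t_{k+1}$, so~\eqref{eq:halt} does not apply. We have
$g(t)=0$ and $z(t+1)=v(D(t))$, so~\eqref{eq:reset} is an equality. The
right-hand side of~\eqref{eq:count} is $-\lambda^h\mathbf{1}$, and
$D(t)^2\le\lambda h^2\le\lambda^h$. This proves~\eqref{eq:count}.
\end{itemize}
Since $j\le t-1$ and $d\le at$, we also have $\|z(t)\|_\infty\le\lambda^{2t}$.

Finally, group the unknowns into blocks
\[
y(n)=\bigl(1,\,n,\,n^2,\,z(mn+1),\dots,z(mn+m)\bigr).
\]
Let $y_0$ be the first block of the sequence~\eqref{eq:honest}. It is a
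computable integer vector whether or not the machine halts. The first three
entries of $y(n)$ are determined by their initial values and a linear
recurrence. For $t=mn+i$ with $1\le i\le m$, both $\alpha(t)$ and the
divisibility of $t$ by $\pi_f$ depend only on $i$, and the entries of $v(D(t))$
are rational linear combinations of $1$, $n$ and $n^2$. Hence that recurrence
and~\eqref{eq:count}--\eqref{eq:halt} amount to finitely many homogeneous linear
inequalities between $y(n)$ and $y(n+1)$, with coefficients independent of $n$.
Clearing denominators gives $P$ and $Q$, and we take $\Lambda=\lambda^{2m}$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:relay}]
Take $P,Q,y_0,\Lambda$ from Lemma~\ref{lem:loop} and an integer
$\nu\ge\Lambda/\rho$. Consider a scalar sequence $x_1$ and vector sequences
$u^+,u^-,w$, all nonnegative and vanishing on negative arguments. Write
$u=u^+-u^-$, and impose
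\begin{equation}\label{eq:delay}
P\bigl(x_1(t)y_0+u(t-1)\bigr)+\nu Q\,u(t)=w(t)\qquad(t\in\ints).
\end{equation}
Suppose that a solution has $x_1(0)>0$ and $x_1(t)=0$ for $t>0$, and scale it so
that $x_1(0)=1$. Then $y(0)=y_0$ and $y(n)=\nu^nu(n-1)$, $n\ge1$,
solve~\eqref{eq:loop}, so the machine does not halt. Conversely, if it does not
halt, take the bounded solution $y$ of~\eqref{eq:loop} and the same $x_1$. For
$t\ge0$, let $u^+(t)$ and $u^-(t)$ be the positive and negative parts of
$y(t+1)/\nu^{t+1}$, and define $w$ by~\eqref{eq:delay}. Then $w\ge0$ and
$\|u(t)\|_\infty\le\Lambda\rho^t$. Hence all entries of all sequences are
bounded by a computable multiple of $\rho^t$.

It remains to bring~\eqref{eq:delay} into the form~\eqref{eq:relay}. In each
scalar equation, move the terms with negative coefficients to the other side,
and write integer multiples as repeated terms. Each side becomes a sum of terms
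$x(t-i)$, where $x$ is a nonnegative scalar unknown and $i\in\{0,1\}$. For each
occurrence of a term introduce a fresh unknown $x'$, with
\[
x'(t)=x(t-i-1)\ \text{ on the left,}\qquad
x'(t)=x(t-i-2)\ \text{ on the right.}
\]
Each of these definitions is a chain of equations $\xi(t-1)=\xi'(t)$ with fresh
$\xi'$, and these have the form~\eqref{eq:relay}. The original equation at time
$t-2$ now reads $\sum_{\text{left}}x'(t-1)=\sum_{\text{right}}x'(t)$. All its
unknowns are distinct, so it also has the form~\eqref{eq:relay}. As the first
row we add $x_1(t-1)=x_2(t)$ for a fresh $x_2$.

The solutions of the resulting relay system are exactly the solutions
of~\eqref{eq:delay}, extended by copies delayed by at most three steps. These
delays multiply the bound by at most $\rho^{-3}$, which gives $\kappa$. \qed
\end{proof}

\end{document}
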